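\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Wyes}{\boldsymbol{W}_{\mathrm{yes}}}
\newcommand{\Wno}{\boldsymbol{W}_{\mathrm{no}}}
\newcommand{\Wclean}{\boldsymbol{W}_{\mathrm{clean}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
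\newcommand{\calG}{\mathcal{G}}

\title{Testing $k$-Monotone Distributions Takes\\ Exponentially Many Subcube Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity and unateness of a distribution over $\zo^n$ can be tested with $\mathrm{poly}(n)$ subcube conditional queries. Lee, Nadimpalli, Qiao, and Rubinfeld (2026) proposed \emph{$k$-monotone distributions}, whose mass function changes direction at most $k$ times along each monotone path, as the next class to study. We show that a single change of direction already rules out efficient testing.
\begin{itemize}
\item \textbf{Subcube Conditioning:} For every $1\le k\le n/500$, testing $k$-monotonicity takes $2^{\Theta(n)}$ queries. The corresponding bound for monotonicity is $\wt\Theta(n)$ (Chakrabarty et al., STOC 2025).
\item \textbf{Arbitrary Conditioning:} A tester that may condition on any set needs $2^{\Omega(\sqrt n)}$ queries for every fixed $k\ge3$, and $n^{\Omega(\log n)}$ queries for $k\in\{1,2\}$.
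\end{itemize}
The lower bounds hold for adaptive testers with two-sided error at constant distance. The bounds $2^{\Omega(n)}$ and $n^{\Omega(\log n)}$ extend to every nontrivial shape constraint that permits a peak, including unimodality and avoidance of any order pattern of length at least three. The hard instances place sparse spikes on a background. For arbitrary conditioning, we arrange the spikes so that they form far fewer comparable pairs than random points would, while every query of the tester sees them as random.
\end{abstract}

\section{Introduction}

Conditional sampling~\cite{CFGM16,CRS15} lets a tester choose a set and draw from the unknown distribution restricted to that set. Over the hypercube the most studied version allows only subcubes~\cite{BC18}, and it has removed the exponential dependence on dimension from one problem after another. Uniformity can be tested with $\wt O(\sqrt n)$ subcube queries~\cite{CCKLW21}, and equivalence and independence with $\wt O(n)$ queries~\cite{AFL24}.

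The same has happened for constraints on the order of the probabilities. Monotonicity needs exponentially many independent samples~\cite{AGPRY19}, but Chakrabarty, Chen, Ristic, Seshadhri, and Waingarten~\cite{CCRSW25} test it with $\wt O(n/\eps^2)$ subcube queries. Lee, Nadimpalli, Qiao, and Rubinfeld~\cite{LNQR26} test unateness with $\wt O(n^{3/2}/\eps^2)$ queries, and they suggest $k$-monotone distributions as a further structured class. One dimension gives grounds for optimism: there, unimodality and its relatives can be tested with a number of conditional samples that is polylogarithmic in the size of the domain~\cite{CDGR18,FLV16}.

This paper shows that the hypercube behaves differently. Once the mass function is allowed to rise and then fall, the subcube query complexity is polynomial in the size of the domain. Even conditioning on arbitrary sets does not bring it down to $\mathrm{poly}(n)$.

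\subsection{Our Results}

We use the definition proposed in~\cite{LNQR26}. A finite real sequence \emph{changes direction at most $k$ times} if its nonzero consecutive differences change sign at most $k$ times. Equivalently, it has no strictly alternating subsequence of length $k+3$.

\begin{definition}
A distribution $\calD$ over $\zo^n$ is \emph{$k$-monotone} if, along every monotone path from $0^n$ to $1^n$, its mass function changes direction at most $k$ times.
\end{definition}

For example, a \emph{unimodal} distribution, which is nondecreasing and then nonincreasing along every path, is $1$-monotone. (The literature on $k$-monotone functions counts runs instead of changes, which shifts the index by one.) Two of our results hold for a much wider family of properties.

\begin{definition}
A \emph{shape} is a set $\calS$ of finite real sequences that is closed under deleting an entry, repeating an entry in place, and applying a nondecreasing function to all entries. A distribution \emph{has shape $\calS$} if its mass function reads a sequence in $\calS$ along every monotone path. A shape is \emph{peaked} if it contains $(0,1,0)$ and does not contain every sequence.
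\end{definition}

Unimodality is a peaked shape. So are $k$-monotonicity for each $k\ge1$, and avoidance of any nonempty family of permutation patterns of length at least three. A shape that omits $(0,1,0)$ contains only sequences that fall and then rise; monotonicity is one of these.

An \emph{$\eps$-tester} accepts every distribution with the property, and rejects every distribution at total variation distance at least $\eps$ from the property, each with probability at least $2/3$. A \emph{conditional query} names a nonempty set $Q\subseteq\zo^n$ and returns an independent sample from $\calD$ conditioned on $Q$. It is a \emph{subcube query} if $Q$ is a subcube. Testers may be adaptive, and $n$ is sufficiently large throughout.

\subsubsection{Subcube Conditioning}

\begin{theorem}\label{thm:subcube}
For every $1\le k\le n/500$, every $\frac1{200}$-tester for $k$-monotonicity makes at least $2^{n/100}$ subcube queries. For every peaked shape $\calS$ there is $\eps>0$ such that the same bound holds for $\eps$-testing $\calS$.
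\end{theorem}

Any property can be tested by learning $\calD$ from $O(2^n/\eps^2)$ samples, so the complexity is $2^{\Theta(n)}$. For forbidden patterns this gives a dichotomy. Avoiding a pattern of length two is monotonicity, up to reflection, and costs $\wt\Theta(n)$ queries~\cite{CCRSW25}. Avoiding any longer pattern costs $2^{\Theta(n)}$.

\subsubsection{Arbitrary Conditioning}

The instances behind Theorem~\ref{thm:subcube} are easy for a tester that can condition on arbitrary sets. Different constructions show that the problem itself stays hard.

\begin{theorem}\label{thm:cond}
For every $3\le k\le\sqrt n/250$, every $\frac1{200}$-tester for $k$-monotonicity makes $2^{\Omega(\sqrt n)}$ conditional queries.
\end{theorem}

\begin{theorem}\label{thm:shapes}
For every peaked shape $\calS$ there is $\eps>0$ such that every $\eps$-tester for $\calS$ makes $n^{\Omega(\log n)}$ conditional queries. In particular, this holds for unimodality and for $k$-monotonicity with $k\in\{1,2\}$.
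\end{theorem}

To our knowledge, no superpolynomial lower bound was known for any shape in either model.

\subsection{Main Ideas}

\subsubsection{Subcube Conditioning}

\paragraph{The instances.} Start from the uniform distribution and add exponentially many spikes, whose total mass is constant. Choose $N$ random pairs $x\le z$ with $|x|=0.45n$ and $|z|=0.55n$. A yes-instance has a spike at no more than one end of each pair. A no-instance has spikes at both ends or at neither. If $N\le 2^{0.6n}$, unintended comparable pairs are rare, and after removing them the yes-instance is unimodal.

A tester that has seen $x$ must find $z$. The subcube above $x$ contains $z$, but when $N\gg2^{0.45n}$ the background in that subcube outweighs $z$ by an exponential factor. To shrink the subcube enough, the tester must guess $\Omega(n)$ further coordinates of $z$.

\paragraph{Adaptivity.} Every spike in a queried set affects the normalizing constant, so each answer depends on all the planted pairs at once. We answer queries by a race of exponential clocks and reveal the winning time. The likelihood then factors over the pairs, and pairs that the tester never sees can only favor the no-instance. This gives a general indistinguishability lemma (Lemma~\ref{lem:main}), which all three theorems use.

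\subsubsection{Arbitrary Conditioning}

An unrestricted tester can query exactly the set of possible partners of $x$. A spike stays hidden only if it is much lighter than the background on that set. But this forces so many spikes that, if they were placed at random, each would have many unintended partners. We therefore need arrangements that have \emph{far fewer comparable pairs than random ones}, yet look random to the tester.

\paragraph{Three or more changes.} Take a secret set $T$ containing $3/4$ of the vertices of a regular graph of huge degree, and call an edge \emph{private} if exactly one endpoint lies in $T$. A typical edge at a vertex of $T$ has $7/4$ endpoints in $T$, and a private edge has one. The private edges at a vertex are a random subset of its edges, so no short transcript says much about where they are. A product of $\Theta(\sqrt n)$ such graphs, each embedded in $\Theta(\sqrt n)$ coordinates, turns this constant saving into a factor $2^{\Omega(\sqrt n)}$. We plant triples $x\le t\le z$, where $t$ is a tuple of secret vertices and $x,z$ encode private edges at $t$. Only $t$ lies below $z$, so three peaks on one path must come from a single triple.

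\paragraph{One change.} Now every comparable pair of spikes is a violation, so no spike can sit in the middle, and the pair must be hidden from both of its ends. We replace vertices by the terms of a Talagrand DNF, and call a point private if it satisfies exactly one secret term. This saves a factor $\lambda^3$ as seen from the lower end of a pair, and loses a factor $\lambda$ as seen from the upper end, where $\lambda=n^{\Omega(1)}$. Using $\Theta(\log n)$ blocks, half of them turned upside down, leaves a saving of $n^{\Omega(\log n)}$ at both ends.

\subsection{Related Work}

Lower bounds for the standard problems in the subcube model have mostly come from product distributions~\cite{CCKLW21,CCRSW25}, for which conditioning gives no advantage over sampling. Such instances cannot give more than polynomial bounds, and \cite{LNQR26} asks for techniques that go beyond them. A second route is to transfer a lower bound for testing strings or functions. This yields properties that need a number of conditional queries linear in the domain size~\cite{CFGM16}, and it is the source of the $\wt\Omega(n^{2/3})$ bound for unateness in~\cite{LNQR26}.

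For shapes, the known lower bounds for functions do not suffice for our purposes. Testing $k$-monotone functions was introduced in~\cite{CGGKW19}, and testing forbidden order patterns in~\cite{NRRS17}; see~\cite{CNPV25} for hypergrids. The $2^{\Omega(\sqrt n)}$ bounds of Grigorescu, Kumar, and Wimmer~\cite{GKW19} and of Black~\cite{Bla24} apply, respectively, to nonadaptive one-sided testers and to sample-based testers. The former paper asks whether order patterns on the hypercube require $2^{\Omega(n)}$ queries. Theorem~\ref{thm:subcube} answers the analogous question for distributions.

Several ingredients have earlier sources. Halevy and Kushilevitz~\cite{HK07} planted sparse comparable pairs to prove an exponential lower bound for distribution-free monotonicity testing; their tester has no conditional queries, so no background is needed. Large induced matchings entered monotonicity testing in~\cite{FLNRRS02}. Talagrand's random DNFs~\cite{Tal96} are the basis of the lower bounds in~\cite{BB16,CWX17}. The one-sided comparison of likelihoods in Lemma~\ref{lem:main} follows Patarin's H-coefficient technique~\cite{Pat08}, and the hypothesis of Lemma~\ref{lem:spread} is the usual notion of a spread measure~\cite{FKNP21}.

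\subsection{Discussion}

\paragraph{The power of arbitrary conditioning.} Theorems~\ref{thm:cond} and~\ref{thm:shapes} are not known to be tight. It is open whether arbitrary conditioning admits a $2^{o(n)}$-query tester for $k$-monotonicity, and whether unimodality needs $2^{n^{\Omega(1)}}$ conditional queries.

\paragraph{Valleys and functions.} Our spikes carry constant mass on a vanishing fraction of the cube. The proofs therefore say nothing about testing functions in Hamming distance. They also do not cover distributions that fall and then rise along every path, where such spikes are forbidden.

\section{Preliminaries}

Boldface letters denote random variables. We identify a string with its set of ones, and write $|x|$ for its Hamming weight and $\bar x$ for its complement. For a nonnegative function $\mu$ on a finite set, $\|\mu\|$ is the sum of its values, $\mu(Q)$ is the sum over $Q$, and $\mu(\psi)=\sum_z\mu(z)\psi(z)$. A \emph{weight function} $W:\zo^n\to(0,\infty)$ stands for the distribution $W/\|W\|$. All our instances thus have full support.

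A deterministic $q$-query algorithm is a decision tree with at most $2^{nq}$ internal nodes, each labeled by a query. By Yao's principle, a lower bound of $q$ follows from two random weight functions with three properties. The first always has the shape. The second is $\eps$-far from it with probability $1-o(1)$. For every such tree, the two transcripts are $o(1)$-close in total variation distance.

\subsection{Standard Estimates}

Let $H_2$ be the binary entropy. If $\theta a$ is an integer, then $2^{aH_2(\theta)}/(a+1)\le\binom a{\theta a}\le2^{aH_2(\theta)}$. In particular, a $\mathrm{Binomial}(a,\theta)$ variable equals $\theta a$ with probability at least $1/(a+1)$. We use two bounds of Hoeffding~\cite{Hoe63}. A sum of independent variables with values in $[0,c_i]$ falls $\gamma$ below its mean with probability at most $\exp(-2\gamma^2/\sum_ic_i^2)$. A hypergeometric variable $\bY$ satisfies $\E e^{-2\bY}\le\exp(-(1-e^{-2})\E\bY)$.

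\subsection{Distance to a Shape}

Write $\langle a_1,\dots,a_j\rangle$ for the sequence $(0,a_1,0,a_2,\dots,0,a_j,0)$, and $\langle1^j\rangle$ when every $a_i$ is $1$. Shapes are invariant under translation and positive scaling.

\begin{lemma}\label{lem:seq}
\begin{enumerate}
\item[(a)] A concatenation of at most $p$ unimodal sequences changes direction at most $2p-1$ times.
\item[(b)] The sequence $\langle1^j\rangle$ is at $\ell_1$ distance at least $(j-p)/2$ from every sequence that changes direction at most $2p$ times.
\item[(c)] A nonconstant sequence outside a shape $\calS$ is at positive $\ell_1$ distance from $\calS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The signs of each piece form a run of pluses followed by a run of minuses, and the sign at a junction can be added to one of the two adjacent runs.

(b) At most $p$ of the $j$ peaks can remain strictly above both neighbors. Each other peak costs at least $1$, counting the change to it and to one neighbor. No entry is counted more than twice.

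(c) Suppose a sequence differs from the given one, in every entry, by less than half the least gap between distinct entries of the given one. Rounding to the nearest such entry is nondecreasing and recovers the given sequence. So the nearby sequence is also outside $\calS$.
\end{proof}

\section{Testing Shapes with Subcube Conditioning}\label{sec:subcube}

We first set up the planting framework. It applies to arbitrary queries and is used again in Section~\ref{sec:cond}.

\subsection{Planted Spikes}

Fix heights $a_1,\dots,a_j\in(0,1]$, let $L=2j$, and let $n'\le n-L$. The first $n'$ bits of a point are its \emph{location}, the next $L$ bits are its \emph{tag}, and the rest are \emph{padding}. Our weight functions ignore the padding, although queries need not. When bounding distances, we compute total weights and count chains for one value of the padding. Summing over all values multiplies both by the same factor.

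Let $e_i=1^i0^{L-i}$. For $J\subseteq[j]$, the \emph{$J$-spike at $v$} is the function that equals $a_i$ at points with location $v$ and tag $e_{2i-1}$, for $i\in J$, and is zero elsewhere. Each construction fixes two sets $J^-$ and $J^+$. We write $\xi^\pm_v$ for the $J^\pm$-spike at $v$, and call these \emph{lower} and \emph{upper} spikes.

\begin{definition}\label{def:planting}
A \emph{planting} consists of a set $P\subseteq\zo^{n'}$, distributions $\pi_1,\dots,\pi_N$ on pairs $(x,z)\in P^2$ with $x\le z$, and a weight function $W_0$ that is at least
\[
\beta:=\frac{N}{2^L|P|}
\]
at every point with location in $P$. Independently for each index $t\in[N]$, draw $(\bx_t,\bz_t)\sim\pi_t$ and add to $W_0$ as follows.
\begin{itemize}
\item To form $\Wyes$, add $\xi^-_{\bx_t}$ with probability $1/4$, add $\xi^+_{\bz_t}$ with probability $1/4$, and otherwise add nothing.
\item To form $\Wno$, add $\xi^-_{\bx_t}+\xi^+_{\bz_t}$ with probability $1/4$, in which case $t$ is \emph{active}. Otherwise add nothing.
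\end{itemize}
\end{definition}

For a query $Q$, let $Q_v$ be its set of points with location $v$. The \emph{visibility} of $v\in P$ is
\begin{equation}\label{eq:vis}
\psi_Q(v):=\min\Big\{1,\frac{|Q_v|}{\beta\sum_{v'\in P}|Q_{v'}|}\Big\},
\qquad\text{so that}\qquad
\sum_{v\in P}\psi_Q(v)\le\frac{2^L|P|}{N},
\end{equation}
with the convention $0/0=0$. The planting is \emph{$\eta$-hidden from $Q$} if, for every $t$ and every $(x,z)$ in the support of $\pi_t$,
\[
\E[\psi_Q(\bz_t)\mid\bx_t=x]\le\eta
\qquad\text{and}\qquad
\E[\psi_Q(\bx_t)\mid\bz_t=z]\le\eta .
\]

\subsection{Main Technical Lemma}

\begin{lemma}\label{lem:main}
Suppose a planting is $\eta$-hidden from every query in a decision tree of depth $q$. Then the transcripts of the tree on $\Wyes$ and on $\Wno$ are $2q^2\eta$-close.
\end{lemma}

\begin{proof}
Call $W_0$ and the spikes that are present the \emph{summands} of the input $W$. To answer the $i$th query $Q_i$, give each summand $\xi$ and each point $\omega\in Q_i$ an independent exponential clock of rate $\xi(\omega)$. The point whose clock rings first is a sample from $W$ conditioned on $Q_i$.

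The \emph{record} lists, for each step, the winning point $\omega_i$, the winning time $\tau_i$, and the name of the winning summand $\xi_i$. The name is either ``$W_0$'' or an index with a sign. The record determines the transcript, so it suffices to compare records. For a fixed input, the density of a record is
\begin{equation}\label{eq:density}
\prod_{i=1}^q\xi_i(\omega_i)\,e^{-\tau_iW(Q_i)} .
\end{equation}
Since $W$ is the sum of its summands, this splits into a factor that depends only on the record and one factor for each index. The indices are independent, so we can average their factors separately.

Fix a record that has positive density under $\Wyes$, and put
\[
\phi^\pm(v):=\exp\Big(-\sum_i\tau_i\,\xi^\pm_v(Q_i)\Big)\in(0,1].
\]
Call an index \emph{seen} if one of its spikes wins some step. An unseen index $t$ contributes
\[
\tfrac12+\tfrac14\E\phi^-(\bx_t)+\tfrac14\E\phi^+(\bz_t)\ \text{ under }\Wyes,
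\qquad
\tfrac34+\tfrac14\E[\phi^-(\bx_t)\phi^+(\bz_t)]\ \text{ under }\Wno .
\]
The second expression exceeds the first by $\frac14\E[(1-\phi^-(\bx_t))(1-\phi^+(\bz_t))]\ge0$.

A seen index $t$ is seen with only one sign and at only one location. Suppose it is a lower spike at $x$; the other case is symmetric. Its factor under $\Wno$ equals its factor under $\Wyes$ times $\E[\phi^+(\bz_t)\mid\bx_t=x]$. For every $z\in P$ we have $\xi^+_z(Q_i)\le|(Q_i)_z|$, and $W_0(Q_i)$ is at least the denominator in~\eqref{eq:vis}. Hence
\[
1-\phi^+(z)\le\sum_i\min\{1,\tau_i|(Q_i)_z|\}\le\sum_i\big(1+\tau_iW_0(Q_i)\big)\psi_{Q_i}(z).
\]
So the extra factor is at least $1-\eta\sum_i(1+\tau_iW_0(Q_i))$.

At most $q$ indices are seen. The density of the record under $\Wno$, divided by its density under $\Wyes$, is therefore at least $1-q\eta\sum_i(1+\tau_iW_0(Q_i))$. The total variation distance is the expectation, under $\Wyes$, of the positive part of one minus this ratio. Given the input and the past, the $i$th winning time is exponential with rate $W(Q_i)\ge W_0(Q_i)$. Thus each $\tau_iW_0(Q_i)$ has expectation at most $1$, and the distance is at most $2q^2\eta$.
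\end{proof}

\subsection{Flat Backgrounds}

A planting is \emph{flat} if $P=\zo^{n'}$, $W_0\equiv\beta$, all $\pi_t$ equal one distribution $\pi$, and every pair in the support of $\pi$ has the same Hamming weights $|x|<|z|$. It is \emph{$\eta$-separated} if, for every $(x,z)$ in the support,
\[
\Pr_{\pi}[\bz\ge x]\le\eta/N
\qquad\text{and}\qquad
\Pr_{\pi}[\bx\le z]\le\eta/N .
\]
Obtain $\Wclean$ from $\Wyes$ by simultaneously removing every spike whose location is comparable to that of a spike of the opposite sign.

\begin{lemma}\label{lem:clean}
For a flat $\eta$-separated planting, the transcripts of any tree of depth $q$ on $\Wyes$ and on $\Wclean$ are $2q\eta$-close.
\end{lemma}

\begin{proof}
Use the same clocks in both runs. They agree until a removed spike wins in the run on $\Wyes$. Suppose this first happens at step $i$. The winner is comparable to a spike of the opposite sign. That spike is also removed and belongs to another index, so its index is unseen in the first $i$ steps.

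Condition on the record of these $i$ steps. By~\eqref{eq:density}, the conditional law of an unseen index is its original law reweighted by a factor that is at most $1$ and has mean at least $1/2$. So each unseen index carries an opposite spike comparable to the winner with probability at most $2\eta/N$. A union bound over indices and steps completes the proof.
\end{proof}

A \emph{$\theta$-split} of a shape $\calS$ is a choice of heights $a_1,\dots,a_j\in(0,1]$ and of $1\le s<j$ such that
\begin{itemize}
\item both $\langle a_1,\dots,a_s\rangle$ and $\langle a_{s+1},\dots,a_j\rangle$ belong to $\calS$, and
\item $\langle a_1,\dots,a_j\rangle$ is at $\ell_1$ distance at least $\theta j$ from $\calS$.
\end{itemize}
Given a split, we use its heights and set $J^-=\{1,\dots,s\}$ and $J^+=\{s+1,\dots,j\}$.

\begin{lemma}\label{lem:split}
For $k\ge1$, $k$-monotonicity has a $\frac14$-split with $L\le2k+2$. Every peaked shape has a $\theta$-split for some $\theta>0$.
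\end{lemma}

\begin{proof}
For the first claim let $p=\lceil k/2\rceil$, so that $2p-1\le k\le2p$. Take $j=2p$, $s=p$ and unit heights, and apply Lemma~\ref{lem:seq}(a) and (b).

For the second, take a sequence outside $\calS$, move its entries into $(0,1]$ by an increasing affine map, and interleave zeros. This gives some $\langle a_1,\dots,a_j\rangle\notin\calS$. Choose such a sequence with $j$ minimal. Then $j\ge2$, because $(0,1,0)\in\calS$. Take $s=1$. Both parts are in $\calS$ by minimality, and Lemma~\ref{lem:seq}(c) gives $\theta$.
\end{proof}

\begin{proposition}\label{prop:flat}
Fix a $\theta$-split of $\calS$ and a flat $\eta$-separated planting with $\eta=o(1)$ and $N\to\infty$. Then $\Wclean$ always has shape $\calS$, and $\Wno$ is $\theta/24$-far from $\calS$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Distinct locations of spikes in $\Wclean$ are incomparable, so a monotone path visits at most one of them. That location carries one or more copies of a single spike. Along the path, $\Wclean-\beta$ is therefore obtained from a multiple of one of the two parts of the split by deleting and repeating entries.

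Say that $t$ \emph{collides} if $\bx_t=\bx_{t'}$ or $\bz_t=\bz_{t'}$ for some $t'\ne t$. The first equality implies $\bx_{t'}\le\bz_t$ and the second implies $\bz_{t'}\ge\bx_t$, so $t$ collides with probability at most $2\eta$. By the Hoeffding and Markov inequalities, with probability $1-o(1)$ at least $N/6$ indices are active and do not collide. For each of these, consider the chain
\[
(\bx_t,e_0),\dots,(\bx_t,e_{2s}),\ (\bz_t,e_{2s+1}),\dots,(\bz_t,e_{2j}).
\]
These chains are disjoint, and $\Wno-\beta$ reads $\langle a_1,\dots,a_j\rangle$ on each. So every function of shape $\calS$ is at $\ell_1$ distance at least $\theta jN/6$ from $\Wno$. The total weight is at most $N+jN\le2jN$, and the total variation distance is at least $\frac12\cdot\frac{\theta jN/6}{2jN}=\theta/24$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subcube}}

Take the split from Lemma~\ref{lem:split}, and let $n'$ be the largest multiple of $20$ that is at most $n-L$. In both cases of the theorem, $n'\ge0.99n$ and $L\le0.005n'$. Let $\pi$ be uniform on the pairs $x\le z$ with $|x|=0.45n'$ and $|z|=0.55n'$. Set $N=\lceil2^{0.58n'}\rceil$ and $\eta=2^{-0.024n'}$, and consider the resulting flat planting. Complementation exchanges the roles of $\bx$ and $\bz$, so we check only one of each pair of conditions.

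\paragraph{Separation.} Since $0.55H_2(2/11)<0.377$ and $H_2(0.55)>0.992$,
\[
\Pr[\bz\ge x]=\binom{0.55n'}{0.1n'}\Big/\binom{n'}{0.55n'}\le2^{-0.61n'}\le\eta/N .
\]

\paragraph{Hiding.} Let $Q$ be a subcube that fixes $i$ of the location bits. Then $\psi_Q(v)=\min\{1,2^{L+i}/N\}$ if $v$ agrees with those bits, and $\psi_Q(v)=0$ otherwise. If $i\le0.55n'$, this is always at most $2^{-0.025n'}\le\eta$.

If $i>0.55n'$, then more than $0.1n'$ of the fixed bits are zeros of $x$. Given $\bx=x$, the point $\bz$ can be generated by raising each zero independently with probability $2/11$ and conditioning on the number raised being its mean. Hence $\bz$ agrees with the fixed bits with probability at most
\[
(n'+1)(9/11)^{0.1n'}\le(n'+1)2^{-0.028n'}\le\eta .
\]

By Lemmas~\ref{lem:main} and~\ref{lem:clean}, for $q\le2^{n/100}$ the transcripts on $\Wclean$ and $\Wno$ are within $2q^2\eta+2q\eta=o(1)$. Proposition~\ref{prop:flat} completes the proof; for $k$-monotonicity it gives distance $1/96$. \qed

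\section{Testing Shapes with Arbitrary Conditioning}\label{sec:cond}

In this section the planting is itself random. It depends on secret sets that are drawn independently of the tester. We show that, for any fixed tree, with probability $1-o(1)$ the planting is hidden from \emph{all} of its up to $2^{nq}$ queries. Lemma~\ref{lem:main} can then be applied with the secret sets fixed.

\subsection{Useful Preliminaries}

The next lemma supplies a failure probability small enough for that union bound. It says that discarding the points blocked by a random set, and rescaling the others, gives little extra weight to any fixed test.

\begin{lemma}\label{lem:spread}
Let $\mu$ be a nonnegative function on a finite set with $\|\mu\|\le1$. Assign to each $z$ in its support a subset $F(z)$ of a finite set $\Sigma$, with $|F(z)|\le\Lambda$, and suppose that
\[
\mu(\{z:S\subseteq F(z)\})\le\sigma^{|S|}\qquad\text{for all }S\subseteq\Sigma .
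\]
Let $\bT$ contain each element of $\Sigma$ independently with probability $\alpha\le3/4$, and put
\[
\mu^{T}(z):=\mu(z)\,(1-\alpha)^{-|F(z)|}\,\ind[F(z)\cap T=\emptyset].
\]
If $M$ is a positive integer with $3M\Lambda\sigma\le1$, then every fixed function $\psi$ with values in $[0,1]$ satisfies
\[
\Pr\big[\mu^{\bT}(\psi)>2\mu(\psi)+12M\Lambda\sigma\big]\le2^{-M}.
\]
\end{lemma}

\begin{proof}
Expanding the $M$th power gives
\[
\E\big[\mu^{\bT}(\psi)^M\big]=\sum_{z_1,\dots,z_M}\ \prod_{i=1}^M\mu(z_i)\psi(z_i)(1-\alpha)^{-|F(z_i)\cap S_i|},
\qquad S_i:=\bigcup_{i'<i}F(z_{i'}).
\]
For any $S$ with $|S|\le M\Lambda$, use $(1-\alpha)^{-1}\le4$ and $4^{|F\cap S|}=\sum_{S'\subseteq F\cap S}3^{|S'|}$ to get
\[
\sum_z\mu(z)\psi(z)(1-\alpha)^{-|F(z)\cap S|}\le\mu(\psi)+(1+3\sigma)^{|S|}-1\le\mu(\psi)+6M\Lambda\sigma .
\]
Summing out $z_M,\dots,z_1$ in turn bounds the moment by $(\mu(\psi)+6M\Lambda\sigma)^M$. Now apply Markov's inequality.
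\end{proof}

\subsection{Three or More Changes of Direction}

Let $h=\lfloor\sqrt n/10\rfloor$ and $r=40h$. A location consists of $h$ blocks of $2r$ bits, so $n'=80h^2\le0.8n$. Let $p=\lceil k/2\rceil\ge2$, $s=\lfloor p/2\rfloor$ and $j=p+s$, with unit heights. Then $L\le3p\le2k\le h/10$. We use three kinds of spikes, given by
\[
J^-=\{1,\dots,s\},\qquad J^0=\{s+1,\dots,p\},\qquad J^+=\{p+1,\dots,p+s\}.
\]
Any two of these sets together have at most $p$ elements.

\subsubsection{The Construction}

\begin{lemma}\label{lem:code}
There are a linear code $C\subseteq\mathbb F_2^r$ with $|C|\ge2^{39h}$ and a family $\calE$ of at least $\frac13\binom rh$ subsets of $[r]$ of size $h$, with the following properties. Each $E\in\calE$ contains the support of exactly one nonzero codeword $\Delta_E$. No codeword equals $\Delta_E$ for more than a $2^{-h}$ fraction of the sets $E\in\calE$.
\end{lemma}

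\begin{proof}
Let $C$ be the kernel of a uniformly random $(h-1)\times r$ matrix, and fix an $h$-set $E$. The columns in $E$ have rank $h-1$ with probability at least $1-(2^{h-1}-1)2^{-h}>1/2$. In that case exactly one nonzero codeword is supported in $E$. The expected number of nonzero codewords of weight less than $h/4$ supported in $E$ is at most $2^{H_2(1/4)h+1-h}=o(1)$.

So for some matrix, at least a third of all $h$-sets support a unique nonzero codeword and that codeword has weight at least $h/4$. Let $\calE$ consist of these sets. A vector of weight at least $h/4$ is supported in at most a $40^{-h/4}$ fraction of all $h$-sets, and $3\cdot40^{-h/4}\le2^{-h}$.
\end{proof}

For $c\in C$ and $E\subseteq[r]$, define $c^{E\uparrow}\in\zo^{2r}$ as follows: its $i$th pair of bits is $11$ if $i\in E$, and is $(c_i,1-c_i)$ otherwise. Define $c^{E\downarrow}$ in the same way with $00$ in place of $11$. We identify $c$ with $c^{\emptyset\uparrow}$ and call the locations in $C^h$ \emph{centers}. For $E\in\calE$, the only codewords below $c^{E\uparrow}$, or above $c^{E\downarrow}$, are $c$ and $c+\Delta_E$.

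Let
\[
P_\uparrow:=\{c^{E\uparrow}:c\in C,\text{ and }E\in\calE\text{ or }|E|<h\},
\]
define $P_\downarrow$ likewise, and put $P=(P_\uparrow)^h\cup(P_\downarrow)^h$. The two parts of $P$ intersect exactly in the centers.

Each part contains every point that lies between two of its points. Indeed, a point of $\zo^{2r}$ between two points of $P_\uparrow$ lies above some codeword $c$. So it has the form $c^{E\uparrow}$, where $E$ is contained in the set of $11$-pairs of the larger point. The argument for $P_\downarrow$ is symmetric.

A point $c^{E\uparrow}$ with $E\in\calE$ arises from two codewords. Also $\sum_{i<h}\binom ri\le\frac1{38}\binom rh\le\frac3{38}|\calE|$. Hence
\begin{equation}\label{eq:P}
|P|\le2\big(0.6\,|C|\,|\calE|\big)^h .
\end{equation}

Draw independent sets $\bT_1,\dots,\bT_h\subseteq C$, each containing each codeword independently with probability $3/4$. A set $E\in\calE$ is \emph{private for $(i,c)$} if $c+\Delta_E\notin T_i$. We condition on the event that $|T_i|\ge0.7|C|$ for all $i$, and that at least a $(1-1/h)/4$ fraction of $\calE$ is private for every $(i,c)$. By Hoeffding's inequality and Lemma~\ref{lem:code}, the second condition fails for a given $(i,c)$ with probability at most $\exp(-2^h/(8h^2))$. So the event has probability $1-o(1)$.

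The indices of the planting are the centers $t\in T_1\times\dots\times T_h$, so $N\ge(0.7|C|)^h$. Under $\pi_t$, the $i$th blocks of $\bx_t$ and $\bz_t$ are $t_i^{E'_i\downarrow}$ and $t_i^{E_i\uparrow}$. Here all the sets $E_i$ and $E_i'$ are independent, each uniform among the sets private for $(i,t_i)$. The function $W_0$ is the sum of three terms: the constant $N/2^{n'+L}$, the value $\beta$ on locations in $P$, and a $J^0$-spike at every index $t$. Privacy gives the key property:
\begin{equation}\label{eq:private}
\text{$t$ is the only index below $\bz_t$, and the only index above $\bx_t$.}
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:cond}}

\paragraph{Yes-instances.} Consider $\Wyes$ along a monotone path. The path meets each of the two parts of $P$ in an interval. Spikes of a given kind have locations of one Hamming weight, and by~\eqref{eq:private} different indices have different locations. So the path meets at most one spike of each kind.

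If the path visits a center, the two intervals merge into one. The path cannot meet spikes of all three kinds, since by~\eqref{eq:private} they would belong to one index, and no index has both a lower and an upper spike. So the path sees a single plateau with at most $p$ raised runs on it. If the path visits no center, it sees at most two plateaus, each with at most $s$ raised runs. Since $2s\le p$, in both cases the sequence is a concatenation of at most $p$ unimodal sequences. By Lemma~\ref{lem:seq}(a), $\Wyes$ is $k$-monotone.

\paragraph{No-instances.} With probability $1-o(1)$ at least $N/5$ indices are active. For an active $t$, take the chain with tags $e_0,\dots,e_{2j}$ whose location is $\bx_t$ up to tag $e_{2s}$, then $t$ up to tag $e_{2p}$, and then $\bz_t$. These chains are disjoint by~\eqref{eq:private}, and on each of them $\Wno$ reads a translate of $\langle1^{p+s}\rangle$. By Lemma~\ref{lem:seq}(b), each chain costs at least $s/2\ge p/6$ to repair. The total weight is at most $(2+j)N\le3pN$. So the distance to $k$-monotonicity is at least
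\[
\frac12\cdot\frac{(N/5)(p/6)}{3pN}=\frac1{180}.
\]

\paragraph{Hiding.} Fix a tree of depth $q\le2^{h/25}$. For a query $Q$, define $\psi^*_Q$ as in~\eqref{eq:vis} with $(0.7|C|)^h$ in place of $N$. Then $\psi^*_Q\ge\psi_Q$, and $\psi^*_Q$ does not depend on the secret sets.

For any center $t$, let $\mu_t$ be uniform on the $|\calE|^h$ locations $(t_1^{E_1\uparrow},\dots,t_h^{E_h\uparrow})$ with all $E_i\in\calE$. By~\eqref{eq:vis} and~\eqref{eq:P},
\[
\mu_t(\psi_Q^*)\le\frac{2^L|P|}{(0.7|C|\,|\calE|)^h}\le2^{L+1}(6/7)^h .
\]
Assign to such a location the set $F=\{(i,t_i+\Delta_{E_i}):i\in[h]\}\subseteq[h]\times C$. Lemma~\ref{lem:spread} applies with $\Lambda=h$, $\sigma=2^{-h}$, $\alpha=3/4$ and $M=\lfloor2^{h/2}\rfloor$. The same holds with $\downarrow$ in place of $\uparrow$. There are at most $2^{nq+n+1}=o(2^M)$ choices of a query, a center and a direction. So with probability $1-o(1)$, also after our conditioning, the bound of the lemma holds for all of them.

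The law of $\bz_t$ is at most $(1-1/h)^{-h}\mu_t^T\le4\mu_t^T$ at every point. Since $\log_2(7/6)>0.22$ and $L\le h/10$,
\[
\E\psi_Q(\bz_t)\le4\Big(2^{L+2}(6/7)^h+12h\,2^{-h/2}\Big)\le2^{-h/10},
\]
and likewise for $\bx_t$. Given the secret sets, $\bx_t$ and $\bz_t$ are independent. So the planting is $2^{-h/10}$-hidden from every query of the tree. By Lemma~\ref{lem:main}, the transcripts are within $2\cdot2^{2h/25-h/10}+o(1)=o(1)$. \qed

\subsection{All Peaked Shapes}

Fix a split of $\calS$, so that $L$ is a constant. We construct a flat planting. Let $b$ be the largest even integer with $2b\lceil\ln b\rceil\le n-L$, and set
\[
m=\lceil\ln b\rceil,\quad n'=2mb,\quad \delta=b^{-1/2},\quad\lambda=b^{1/20},\quad w=\lceil2\sqrt b\ln\lambda\rceil,\quad d=\tfrac1{10}\ln\lambda .
\]
We write $X\lesssim Y$ for $X\le(\ln b)^{O(m)}Y$. This absorbs factors $2^{O(m)}$ and $\mathrm{poly}(n)$. The absorbed factor is $\exp(o(\ln^2b))$, whereas $\lambda^m=\exp(\Theta(\ln^2b))$.

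Let $\kappa$ be the law of a pair of strings whose coordinates are independent, each equal to $(0,1)$ with probability $\delta$ and to each of $(0,0)$ and $(1,1)$ with probability $(1-\delta)/2$. For strings of length $l$,
\begin{equation}\label{eq:kappa}
\kappa(u,v)=\kappa(\bar v,\bar u)=\ind[u\le v]\Big(\frac{1-\delta}2\Big)^l\Big(\frac{2\delta}{1-\delta}\Big)^{|v|-|u|}.
\end{equation}
Write $\kappa_-$ and $\kappa_+$ for the two marginals. Given $u$, each zero is raised independently with probability $\delta'=2\delta/(1+\delta)$. Given $v$, each one is lowered independently with the same probability. Put
\[
\zeta:=(1-\delta')^w=\Theta(\lambda^{-4}).
\]
A point of $\zo^b$ is \emph{low} if its weight is within $\sqrt b/\ln b$ of $(b-\sqrt b)/2$, and \emph{high} if its weight is within that distance of $(b+\sqrt b)/2$. Both marginals are $\Theta(2^{-b})$ at every low or high point.

\subsubsection{One Block}

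Let $\calC$ be an indexed family of $w$-subsets of $[b]$, called \emph{terms}, and let $\calC(y)$ be the set of terms contained in $y$. Define
\[
U:=\{u\text{ low}:|\calC(u)|=1\},\qquad V:=\{v\text{ high}:|\calC(v)|\le\lambda^3\ln b\}.
\]
A pair $(u,v)\in U\times V$ with $u\le v$ is \emph{good} if the sets $c\setminus u$, for $c\in\calC(v)\setminus\calC(u)$, are pairwise disjoint and each has size at least $d$. Let $\calG$ be the set of good pairs.

\begin{lemma}\label{lem:terms}
There is a family $\calC$ with $\kappa_-(U)=O(1/\lambda)$ and $\kappa(\calG)=\Omega(1/(\lambda\ln b))$.
\end{lemma}

\begin{proof}
Let $\rho(a)=\binom aw/\binom bw$. For $a=(b+y\sqrt b)/2$ with $|y|\le2$,
\[
\frac{\rho(a)}{\rho(b/2)}=\prod_{i<w}\Big(1+\frac{y\sqrt b}{b-2i}\Big)=e^{yw\delta+o(1)}=(1+o(1))\lambda^{2y}.
\]
Choose $K=\lceil\lambda/\rho(b/2)\rceil$ terms independently and uniformly. Then $K\rho(|u|)=\Theta(1/\lambda)$ for low $u$, and $K\rho(|v|)=\Theta(\lambda^3)$ for high $v$. Every term lies in exactly a $\rho(a)$ fraction of the points of weight $a$. So $|U|=O(2^b/\lambda)$ always, which gives the first claim.

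Fix a low $u$ and a high $v\ge u$. Then $|v\setminus u|=(1+o(1))\sqrt b$. With probability $\Theta(1/\lambda)$ exactly one term lies in $u$; condition on this and on which term it is. The other terms remain independent, and the probability of any event for one of them grows by a factor of at most $2$. There are three ways for $(u,v)$ not to be good.
\begin{itemize}
\item The point $v$ contains too many terms. By Markov's inequality, this has probability $O(1/\ln b)$.
\item Another term $c\subseteq v$ has $|c\setminus u|<d$. For a uniform $w$-subset of $v$, the size $\bY$ of its part outside $u$ is hypergeometric with mean $(4+o(1))\ln\lambda$. So $\Pr[\bY<d]\le e^{2d}\E e^{-2\bY}\le\lambda^{-3.2}$, and the expected number of such terms is $O(\lambda^{-0.2})$.
\item Two other terms in $v$ share an element outside $u$. The expected number of such pairs is $O(\lambda^6)\,|v\setminus u|\,(w/|v|)^2=O(b^{-0.2}\ln^2b)$.
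\end{itemize}
All three bounds are $o(1)$, so $(u,v)$ is good with probability $\Omega(1/\lambda)$.

Under $\kappa$, the weight $|u|$ is binomial with mean $(b-\sqrt b)/2$. It lies within $\sqrt b/(2\ln b)$ of this mean with probability $\Omega(1/\ln b)$. The difference $|v|-|u|$ is binomial with mean $\sqrt b$. By Chebyshev's inequality, it lies within $\sqrt b/(2\ln b)$ of its mean except with probability $O(\ln^2b/\sqrt b)$. Thus $u$ is low and $v$ is high with probability $\Omega(1/\ln b)$. Averaging over $\calC$ finishes the proof.
\end{proof}

\subsubsection{The Product}

Fix $\calC$ as in Lemma~\ref{lem:terms}. Draw independent uniform subsets $\bT_1,\dots,\bT_{2m}$ of $\calC$, and define
\[
\chi_i(y):=2^{|\calC(y)|}\,\ind\big[|\calC(y)\cap T_i|=1\big].
\]
Then $\E\chi_i(y)=|\calC(y)|$, and $\E[\chi_i(u)\chi_i(v)]=2$ whenever $u\in U$ and $u\le v$. Put
\begin{gather*}
G_i(u,v):=\tfrac12\ind[(u,v)\in\calG]\,\kappa(u,v)\,\chi_i(u)\chi_i(v),\\
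f_i(u):=\ind[u\in U]\,\kappa_-(u)\chi_i(u),\qquad
g_i(v):=\zeta\,\ind[v\in V]\,\kappa_+(v)\chi_i(v).
\end{gather*}
The functions $f_i$ and $g_i$ will stand in for the marginals of $G_i$. We turn half of the blocks upside down by writing
\[
x=(u_1,\dots,u_m,\bar v_{m+1},\dots,\bar v_{2m}),\qquad z=(v_1,\dots,v_m,\bar u_{m+1},\dots,\bar u_{2m}).
\]
By~\eqref{eq:kappa}, $\kappa(x,z)=\prod_i\kappa(u_i,v_i)$. Define
\begin{gather*}
G(x,z):=\prod_{i\le2m}G_i(u_i,v_i),\qquad
A(x):=\prod_{i\le m}f_i(u_i)\prod_{i>m}g_i(v_i),\qquad
B(z):=\prod_{i\le m}g_i(v_i)\prod_{i>m}f_i(u_i),\\
Z:=\sum_{x,z}A(x)B(z)\kappa(x,z).
\end{gather*}
Every statement about $x$ below has a counterpart for $z$, obtained by exchanging the two halves.

\begin{lemma}\label{lem:moments}
With probability at least $2^{1-b}$,
\begin{equation}\label{eq:typical}
\lambda^{-2m}\lesssim\|G\|,\qquad\|A\|+\|B\|\lesssim\|G\|,\qquad Z\lesssim4^{-n'}\lambda^{-8m}\|G\| .
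\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma:=\E\|G\|=\kappa(\calG)^{2m}$, so that $\lambda^{-2m}\lesssim\gamma$. By independence of the blocks,
\begin{gather*}
\E\|A\|=\E\|B\|\le\big(\kappa_-(U)\,\zeta\lambda^3\ln b\big)^m\lesssim\lambda^{-2m}\lesssim\gamma,\\
\E Z\le\big(O(4^{-b})\,\zeta\,\kappa_-(U)\big)^{2m}\lesssim4^{-n'}\lambda^{-10m}\lesssim4^{-n'}\lambda^{-8m}\gamma .
\end{gather*}
The random variable
\[
\|G\|-\frac\gamma4\cdot\frac{\|A\|+\|B\|}{\E[\|A\|+\|B\|]}-\frac\gamma4\cdot\frac{Z}{\E Z}
\]
has mean $\gamma/2$ and never exceeds $\|G\|\le2^{2m\lambda^3\ln b}$. So it is at least $\gamma/4$ with probability at least $\frac\gamma42^{-2m\lambda^3\ln b}\ge2^{1-b}$. This event implies~\eqref{eq:typical}.
\end{proof}

Next we bound the rows of $G$. Condition on $\bT_{m+1},\dots,\bT_{2m}$, and fix an $x$ with $u_i\in U$ for all $i\le m$ and $g_i(v_i)>0$ for all $i>m$. For every other $x$, both $A(x)$ and $G(x,\cdot)$ vanish. For $i>m$, let $c_i$ be the unique term in $\calC(v_i)\cap T_i$. Define
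\begin{gather*}
\mu_x(z):=\prod_{i\le m}\ind[(u_i,v_i)\in\calG]\,\kappa(v_i\mid u_i)\ \prod_{i>m}\zeta^{-1}\ind[c_i\subseteq u_i]\,\kappa(u_i\mid v_i),\\
F(z):=\{(i,c):i\le m,\ c\in\calC(v_i)\setminus\calC(u_i)\}.
\end{gather*}
Each factor with $i>m$ sums to $1$ over $u_i$, so $\|\mu_x\|\le1$. Neither $\mu_x$ nor $F$ depends on $\bT_1,\dots,\bT_m$.

Regard these $m$ sets as one random subset of $[m]\times\calC$, and form $\mu_x^T$ as in Lemma~\ref{lem:spread} with $\alpha=1/2$. For $i\le m$ and a good pair, $G_i(u_i,v_i)$ equals $f_i(u_i)\kappa(v_i\mid u_i)$ times $2^{|\calC(v_i)|-1}$ if no term of $\calC(v_i)\setminus\calC(u_i)$ is in $T_i$, and equals zero otherwise. For $i>m$, the value $G_i(u_i,v_i)$ vanishes unless $c_i\subseteq u_i$, and it is at most $g_i(v_i)\zeta^{-1}\kappa(u_i\mid v_i)$. Therefore
\begin{equation}\label{eq:rows}
G(x,z)\le A(x)\,\mu_x^T(z),\qquad\text{and also}\qquad\mu_x(z)\lesssim2^{n'}\lambda^{4m}\kappa(x,z).
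\end{equation}

Suppose $(u_i,v_i)$ is good and $\calC(v_i)\setminus\calC(u_i)$ contains $l$ prescribed terms. Then these terms determine at least $dl$ zeros of $u_i$, all of which must be raised. So Lemma~\ref{lem:spread} applies with
\[
\sigma=(2\delta)^d=\exp(-\Theta(\ln^2b)),\qquad\Lambda=b,\qquad M=\lfloor\sigma^{-1/2}\rfloor .
\]
Thus, for each fixed $x$ and each fixed $\psi$ with values in $[0,1]$, except with probability $2^{-M}$,
\begin{equation}\label{eq:test}
\sum_zG(x,z)\psi(z)\le A(x)\big(2\mu_x(\psi)+12b\sqrt\sigma\big).
\end{equation}
Take $\psi\equiv1$ and apply a union bound. Except with probability $2^{n'+1-M}\le2^{-b}$,
\begin{equation}\label{eq:marg}
\sum_zG(x,z)\le3A(x)\ \text{ for all }x,\qquad\sum_xG(x,z)\le3B(z)\ \text{ for all }z .
\end{equation}
From now on the secret sets are drawn conditioned on~\eqref{eq:typical} and~\eqref{eq:marg}. This event has probability at least $2^{-b}$.

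\subsubsection{Proof of Theorem~\ref{thm:shapes}}

\paragraph{The planting.} A tester can single out rare spikes, so our estimates must hold at every point of the support. We arrange this by pruning $G$ in three steps.
\begin{enumerate}
\item Keep only the pairs with $(|x|,|z|)=(l^-,l^+)$, for the choice of weights that retains the most mass. Call this mass $\Gamma$. Then $\Gamma\ge\|G\|/(n'+1)^2$.
\item Discard every $x$ with $\sum_zB(z)\kappa(x,z)>24Z/\Gamma$, and every $z$ with $\sum_xA(x)\kappa(x,z)>24Z/\Gamma$. By Markov's inequality, the discarded $x$ have total $A$-weight at most $\Gamma/24$, and likewise for $z$. By~\eqref{eq:marg}, this step removes mass at most $\Gamma/4$.
\item Let $\nu=\Gamma/(4\|A\|+4\|B\|)$. Repeatedly discard any $x$ whose remaining mass is less than $\nu A(x)$, and any $z$ whose remaining mass is less than $\nu B(z)$. This removes mass at most $\Gamma/4$. By~\eqref{eq:typical}, $1/\nu\lesssim1$.
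\end{enumerate}
At least $\Gamma/2$ remains, and we let $\pi$ be the remainder, normalized. By~\eqref{eq:kappa}, $\kappa$ takes a single value $\kappa_0$ on the comparable pairs of weights $(l^-,l^+)$. Set
\[
R:=4^{n'}\kappa_0,\qquad N:=\lceil R\lambda^{5m}\rceil .
\]
Since $0<l^+-l^-\le4m\sqrt b$, we have $R=2^{(1-o(1))n'}$, and so $N\to\infty$. This defines a flat planting.

\paragraph{Separation.} For $x$ in the support, \eqref{eq:marg}, Step~2 and~\eqref{eq:typical} give
\[
\Pr_\pi[\bz\ge x]\le\frac2\Gamma\sum_{z\ge x,\ |z|=l^+}3B(z)\le\frac{6}{\Gamma\kappa_0}\cdot\frac{24Z}{\Gamma}
\lesssim\frac{4^{-n'}\lambda^{-8m}}{\kappa_0\|G\|}\lesssim\frac{\lambda^{-6m}}R\lesssim\frac{\lambda^{-m}}N .
\]

\paragraph{Hiding.} Fix a tree of depth $q\le\sqrt M$. For each of its queries $Q$ and each possible pair $(l^-,l^+)$, consider the function $\psi(z)=\psi_Q(z)\ind[|z|=l^+]$. Here $\psi_Q$ is computed with the value of $N$ that this pair determines, so $\psi$ does not depend on the secret sets. After our conditioning, the probability that~\eqref{eq:test} or its counterpart for $z$ fails for some such function and some point is at most
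\[
2^b\cdot2^{nq}(n+1)^22^{n+1}\cdot2^{-M}=o(1).
\]
Suppose there is no failure, and let $x$ be in the support of $\pi$. By~\eqref{eq:rows} and~\eqref{eq:vis},
\[
\mu_x(\psi)\lesssim2^{n'}\lambda^{4m}\kappa_0\cdot\frac{2^{L+n'}}N\lesssim\lambda^{-m}.
\]
By Step~3 and~\eqref{eq:test},
\[
\E[\psi_Q(\bz)\mid\bx=x]\le\frac{\sum_zG(x,z)\psi(z)}{\nu A(x)}\lesssim\lambda^{-m}+\sqrt\sigma .
\]

The same bounds hold with $x$ and $z$ exchanged. So for some $\eta=\exp(-\Omega(\ln^2b))$, the planting is always $\eta$-separated, and with probability $1-o(1)$ it is $\eta$-hidden from every query of the tree. Take $q=\lfloor\min\{\sqrt M,\eta^{-1/3}\}\rfloor=n^{\Omega(\log n)}$. By Lemmas~\ref{lem:main} and~\ref{lem:clean}, the transcripts on $\Wclean$ and $\Wno$ are $o(1)$-close. Proposition~\ref{prop:flat} completes the proof, with $\eps=\theta/24$. \qed

\end{document}
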